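# COMPRESSED TRAINING EQUALIZATION OF NONLINEAR CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressed training learns a linear equalizer by minimizing its peak output. On a linear channel, it needs a number of training symbols that is logarithmic in the length $L$ of the equalized response. We ask how many it needs on a nonlinear (Volterra) channel, where the link to $\ell_1$ minimization breaks down. We assume noiseless BPSK, i.i.d. data and training symbols, enough receiver branches to realize every combined response, and packets long enough to contain every symbol pattern.

For a nonlinearity of fixed order $q$ with memory $M$ and $Q$ types of product terms, $\log_2L+O((Q+M)\log(Q+M+\log L))$ training symbols suffice, although there are up to $QL$ unknowns. For a fixed nonlinearity, we find the exact limiting success probability. It is determined by the number of surjective cellular automata that the equalized channel can imitate. If all products of order $q\ge3$ are present and $M$ is large, then $M^{q-1}/\mathrm{polylog}\,M$ symbols are necessary, which matches the upper bound up to logarithmic factors.

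***Index Terms*—** Semi-Blind Equalization, Compressed Training, Volterra Channels, Cellular Automata

## 1. INTRODUCTION

Every training symbol in a packet displaces a data symbol, so a receiver should learn what it can from the data. One useful fact is that data symbols are bounded, which led Vembu et al. to minimize the peak equalizer output [1]. Yılmaz and Erdoğan combined this cost with a short training block [2]. For long packets, the peak equals the $\ell_1$ norm of the combined response, and a coherence argument shows that about $2\log_2L$ training symbols suffice. They developed the approach further in [3] and for massive MIMO in [4].

These results concern linear channels. An amplifier near saturation adds products of symbols to the received signal [5]. Giannakis and Serpedin showed that a *linear* equalizer with several branches can still invert such a channel [6]. The receiver of [2] can therefore be run unchanged, but its analysis no longer applies. This raises a question that, to our knowledge, has not been asked: *how much training does the nonlinearity cost?*

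Under the noiseless, long-packet assumptions of Section 2, the cost is additive, and the coefficient of $\log_2L$ is one. A fixed nonlinearity costs a constant number of symbols, which we identify exactly. A full nonlinearity of order $q\ge3$ and large memory $M$ costs $M^{q-1}$ symbols, up to logarithmic factors.

The closest mathematical work concerns independent samples. Bogdan, Bosy and Skalski relate a similar uniqueness property to the existence of maximum likelihood estimates. Their Corollary 3.10 is the linear, independent-sample analogue of our limit law [7]. The scale $M^{q-1}$ is familiar as the capacity of higher-order associative memories for stable states [8, 9]. Kivva and Potechin construct exact certificates for about $M^{3/2}$ independent components of a third-order tensor [10].

Our samples are overlapping windows of a single sequence, and the desired outputs come from that same sequence. In the lower bound, nearly $M^{q-1}$ windows share only about that many random bits. Handling this dependence is the main work, and we adapt Gross's golfing scheme [11] for the purpose.

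Section 2 describes the channel, and Section 3 formulates the optimization problem. Section 4 states and proves the results. Section 5 gives examples and concludes.

## 2. COMMUNICATION SETUP

We work with the following model.

- The symbols $s_t$, $t\in\mathbb Z$, are independent uniform signs. The receiver knows $s_1,\dots,s_k$, where $k=L_T$ is the training length.
- The nonlinearity is described by a family $\mathcal A$ of $Q$ *shapes*. A shape is a subset of $\{0,\dots,M-1\}$ that contains $0$ and has at most $q$ elements. We always include $\{0\}$, which alone gives the linear channel.
- There is no noise or DC offset. For a channel span $L_C\ge M$, branch $i$ receives
$$y^{(i)}_t=\sum_{A\in\mathcal A}\ \sum_{l=0}^{L_C-1-\max A}h^{(i)}_{A,l}\prod_{a\in A}s_{t-l-a}.$$
- A linear equalizer with $L_E$ taps per branch produces $z_t$. The combined length is $L=L_C+L_E-1$. The target delay $d\in\{0,\dots,L-1\}$ is arbitrary.

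Let $J=\{-d,\dots,L-1-d\}$. Define the window $\mathbf x_t$ by $\mathbf x_t(j)=s_{t-j}$, and write $\chi_A(\mathbf x)=\prod_{j\in A}x_j$. Then $z_{t+d}=g(\mathbf x_t)$, where the combined response $g=\sum_Ag_A\chi_A$ belongs to
$$V=\operatorname{span}\{\chi_A:\ A\subseteq J\text{ is a translate of a shape}\}.$$
Perfect equalization means $g=x_0$.

We assume that the equalizer can realize every $g\in V$. This is the full-rank condition that replaces the absence of common zeros in [2]; compare [6]. It holds, for instance, when the coefficient vectors of the branches span the space of all coefficient vectors.

## 3. COMPRESSED TRAINING FOR VOLTERRA CHANNELS

Setting I of [2] minimizes the peak output subject to reproducing the training symbols. As in [2], we take the packet long enough to contain every pattern of $L$ symbols. The problem becomes

$$\textit{Setting V:}\qquad\begin{array}{ll}\text{minimize}&\|g\|_\infty=\max_{\mathbf x\in\{\pm1\}^J}|g(\mathbf x)|\\ \text{subject to}&g\in V,\quad g(\mathbf x_t)=s_t\quad(1\le t\le k).\end{array}$$

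The optimal value is $1$, and $x_0$ attains it. We say that training *succeeds* if $x_0$ is the only minimizer. Increasing $k$ can only help, and enlarging $V$ can only hurt. A competing minimizer remains one for every shorter packet containing the training block, so our negative results hold for all packet lengths.

For linear $g$, the peak is $\sum_A|g_A|$. This identity now fails. For example,
$$\tfrac12(x_0+x_0x_1+x_2-x_1x_2)\tag{1}$$
has peak $1$ and coefficient $\ell_1$ norm $2$. We therefore study the maximizers of $g$ directly.

## 4. ANALYSIS OF THE TRAINING LENGTH

Constants $c,C>0$ depend only on $q$. We use hypercontractivity [12]: a polynomial $P$ of degree $r$ in independent signs satisfies $\|P\|_{p}\le(p-1)^{r/2}\|P\|_{2}$ for $p\ge2$.

For a set $A$, let $g^A=\sum_{B\cap A\ne\emptyset}g_B\chi_B$. Call $A$ *maximal* if it is inclusion-maximal among the sets with $g_A\neq0$.

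**Lemma 4.1.** *Let $g$ be a minimizer and $1\le t\le k$. Then $s_tg^A(\mathbf x_t)\ge0$ for every $A$, with strict inequality if $A$ is maximal.*

*Proof.* Vary the coordinates in $A$ and fix the others as in $\mathbf x_t$. The function $s_tg$ attains its maximum at $\mathbf x_t$, and it exceeds its average there by $s_tg^A(\mathbf x_t)$. If $A$ is maximal, the restricted function has a nonzero coefficient at $\chi_A$, so it is not constant. □

This local test gives a sufficient training length.

**Theorem 4.2.** *In Setting V, training fails with probability at most*
$$QL\,k^{q^2Q}\,2^{1-k}+C(k+M)Q^2e^{-ck/(Q+M)}.\tag{2}$$
*In particular, with $\Gamma=Q+M+\log_2L$, the failure probability is at most $1/\Gamma$ when $k\ge\log_2L+C(Q+M)\log\Gamma$.*

*Proof.* Call a coordinate $j$ *near* if $0<|j|<k+M$, and *far* if $|j|\ge k+M$.

**Near coordinates.** Fix a near $j$. At most $D=qQ$ monomials of $V$ contain $j$. Form the vector $v(\mathbf x)=(x_0\chi_A(\mathbf x))_{A\ni j}$. Its entries are orthonormal and odd in $x_j$. For a unit vector $u$, the nonnegative weight $w=\frac12(1+\langle u,v\rangle)^2$ therefore satisfies $\mathbb E[wv]=u$.

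Entry $A$ of $wv-u$ equals
$$\tfrac12(1+\langle u,v\rangle^2)v_A+\sum_{B\neq A}u_B\chi_{A\triangle B}.$$
Write this as $P_A+P_A'$, where $P_A'=\sum_{B\supsetneq A}u_B\chi_{B\setminus A}$.

If a centered polynomial $P$ has at most $N_0$ monomials in each translation class, Cauchy–Schwarz gives
$$\mathbb E\Big(\sum_{t=1}^hP(\mathbf x_t)\Big)^2\le hN_0\|P\|_2^2.$$
Every monomial of $P_A$ meets $A$ and has degree at most $3q+3$. Thus $N_0\le C$ for $P_A$, and hypercontractivity gives $\|P_A\|_2\le C$. For $P'_A$ we have $N_0\le D$, and $\sum_A\|P'_A\|_2^2\le2^q$. Hence
$$\mathbb E\Big|u-\frac1h\sum_{t=1}^hw(\mathbf x_t)v(\mathbf x_t)\Big|^2\le\frac{CD}h\le\frac14\tag{3}$$
for $h=\lceil4CD\rceil+M$.

Cut the training times into blocks of length $h$. A block involves its own symbols and one further interval of fewer than $3h$ symbols. It shares symbols with at most 12 other blocks, so we can select $R\ge\lfloor k/h\rfloor/13$ independent blocks.

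Start from a signed coordinate vector $u_0$. On each selected block, apply (3) to the normalized remainder and subtract the rescaled approximation. Then $u_0-u_R$ is a nonnegative combination of the vectors $v(\mathbf x_t)$, and $\mathbb E|u_R|^2\le4^{-R}$. Except with probability $2D^24^{-R}$, every choice of $u_0$ gives $|u_R|<D^{-1/2}$.

Suppose that a minimizer has $\mathbf g=(g_A)_{A\ni j}\neq0$. Choose $u_0$ with $\langle\mathbf g,u_0\rangle\le-|\mathbf g|/\sqrt D$. Then $\langle\mathbf g,u_0-u_R\rangle<0$, contradicting Lemma 4.1 for the set $\{j\}$. A union bound shows that no minimizer involves a near coordinate, except with probability given by the second term of (2).

**Far coordinates.** Any remaining competitor is a multiple of $x_0$ plus a nonzero polynomial in far coordinates. Choose a maximal $A$ in that polynomial. By Lemma 4.1, the training word is strictly linearly separated by the at most $q^2Q$ far monomials that meet $A$.

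The values of these monomials are independent of the training word. For any $k$ points in $\mathbb R^p$, at most $2\sum_{i<p}\binom{k-1}i\le2k^p$ labelings are strictly separable by a hyperplane through the origin [13]. There are at most $QL$ choices of $A$, which gives the first term of (2). The last assertion follows by substitution and monotonicity in $k$. □

For a fixed nonlinearity, we can identify the competitors. A *rule* is a $\pm1$-valued function $\sigma$ of finitely many coordinates. It is *onto* if the cellular automaton $s\mapsto(\sigma(\mathbf x_t))_{t\in\mathbb Z}$ is surjective on $\{\pm1\}^{\mathbb Z}$. By Hedlund's theorem [14], an onto rule maps independent uniform signs to independent uniform signs. By compactness, the output of any other rule omits some finite word.

Let $N(\mathcal A)$ count, up to translation, the onto rules that are linear combinations of translated shapes. This number is finite. Indeed, the proof of Lemma 4.1 shows that such a rule equals $\operatorname{sign}\sigma^A$ for any maximal $A$, so its coordinates lie in an interval of length $4M$.

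**Theorem 4.3.** *Fix $\mathcal A$. If $L\to\infty$ and $L2^{-k}\to\Lambda\in(0,\infty)$, then for any choice of delays, the success probability of Setting V tends to*
$$e^{-N(\mathcal A)\Lambda}.$$

*Proof.* **Exceptional words.** Consider all rules on the coordinates $[-2M,2M]$. Call a word of length $k$ *exceptional* if it is produced in either of two ways:

- by such a rule that is not onto;
- by such a rule from windows $\mathbf x_1,\dots,\mathbf x_k$ that miss some pattern on $[-4M,4M]$.

There are finitely many rules, and only $o(2^k)$ strings of length $k+O(1)$ omit a given word. The training word is therefore exceptional with probability $o(1)$. By the preceding proof, we may also assume that no minimizer involves a near coordinate.

**Every competitor yields an onto rule.** Let $g\ne x_0$ be a minimizer. For each far coordinate $j$ in $g$, choose a maximal $A\ni j$. Put $\sigma_j=\operatorname{sign}g^A$, with $\operatorname{sign}0=1$. This rule uses coordinates within $2M$ of $j$, and $\sigma_j(\mathbf x_t)=s_t$ by Lemma 4.1. Since the training word is not exceptional, $\sigma_j$ is onto, and the training windows show every pattern on $[j-4M,j+4M]$.

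Join two coordinates if they occur in a common monomial of $g$. For joined $j$ and $j'$, the rules $\sigma_j$ and $\sigma_{j'}$ agree on every pattern, so they are equal. Each far connected component $F$ thus carries a single rule $\sigma$.

This rule is not constant, and any coordinate it depends on is within $2M$ of all of $F$. Hence $F\subseteq[j-4M,j+4M]$ for each $j\in F$.

Let $g_F$ be the part of $g$ on $F$. No other monomial of $g$ meets $F$, so $s_tg_F$ attains its maximum at $\mathbf x_t$. All patterns occur, and therefore $g_F$ equals its maximum where $\sigma=1$ and its minimum where $\sigma=-1$. Both $g_F$ and $\sigma$ have mean zero. Thus $\sigma$ is a multiple of $g_F$, and $\sigma\in V$.

Conversely, any far rule in $V$ that reproduces the training word is a competitor. Up to probability $o(1)$, training therefore fails exactly when some far onto rule in $V$ reproduces the training word.

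**Counting matches.** There are $N(\mathcal A)L-O(k)$ such rules. Given the training word, each matches with probability exactly $2^{-k}$. Each match is independent of all matches outside a neighborhood of $O(k)$ rules.

The Chen–Stein bound [15] says that the probability of no match differs from its Poisson value by at most $b_1+b_2$. Here $b_1$ sums products of probabilities over neighboring pairs, including equal pairs, and $b_2$ sums joint probabilities over distinct neighbors. We have $b_1=O(Lk4^{-k})$.

Averaged over the training word, two distinct rules both match with probability
$$2^{-k}\,\mathbb P\big(\sigma(\mathbf x_t)=\sigma'(\mathbf x_t)\text{ for }1\le t\le k\big).$$
They use boundedly many coordinates, so a fixed fraction of these equations involve disjoint sets of symbols. Each equation fails with probability bounded away from zero. Consequently, $\mathbb Eb_2=O(Lk2^{-k}e^{-c'k})$ for some $c'=c'(\mathcal A)>0$. Both errors tend to zero. □

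When the nonlinear memory is long, competitors of a different kind appear.

**Theorem 4.4.** *Let $q\ge3$, and let $\mathcal A$ contain all shapes of size $q$. There is $K=K(q)$ with the following property. If $k\le M^{q-1}/\log^KM$, then with probability tending to one as $M\to\infty$, uniformly in $L\ge M$ and $d$, Setting V has a minimizer that is homogeneous of degree $q$ and does not involve $x_0$.*

The output of this minimizer is uncorrelated with every individual symbol. On a linear channel, by contrast, every minimizer is a mixture of perfect equalizers with different delays and signs.

*Proof.* We place a peak of the correct sign at each training window and remove the interference between peaks in stages. Each stage uses one fresh group of coordinates, which supplies the independence that overlapping windows lack.

**Step 1: notation.** Set
$$n=\lfloor M/\log^3M\rfloor,\quad m=n^q,\quad H=\lceil\log_2m\rceil,$$
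$$b=(q+2H+2)n,\quad\beta=(H+2)b,\quad\ell=2\beta.$$
Since $\beta=o(M)$, we may assume $\{1,\dots,\beta\}\subseteq J$, reversing time if necessary. It suffices to treat $k=\lfloor n^{q-1}/\log^{K_0}n\rfloor$ and take $K=K_0+3q$. Put $\rho=\sqrt{k/m}$.

Write $a\prec a'$ if $|a|\le a'\log^Cn$, simultaneously for all indices and stages, outside an event of probability $o(1)$. The exponent $C$ will not depend on $K_0$. We choose $K_0$ last, so that every quantity $\prec\sqrt n\rho$ is $o(1)$. Hypercontractivity gives $P\prec\|P\|_2$ for polynomially many polynomials of bounded degree, also conditionally.

Let $o_t=t-\beta$. *Offset* $a$ of the window $\mathbf x_t$ means the symbol $s_{o_t+a}$. Stage $i\in\{1,\dots,H\}$ uses $q$ *slots*, each consisting of $n$ offsets:

- the shared slots $[(l-1)n,ln)$, for $1\le l<q$;
- its private slot $[(q+2i)n,(q+2i+1)n)$.

All these offsets are less than $b$. Let $\xi^l(\mathbf x)$ be the restriction of $\mathbf x$ to slot $l$, divided by $\sqrt n$. Define
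$$\phi(\mathbf x)=\xi^1(\mathbf x)\otimes\cdots\otimes\xi^q(\mathbf x).$$
Write $\xi^l_t$ and $\phi_t$ for the values at $\mathbf x_t$. The stage is suppressed unless it is needed.

**Step 2: geometry of the windows.** Hypercontractivity gives
$$\langle\xi^l_r,\xi^l_t\rangle\prec n^{-1/2}\qquad(r\ne t).\tag{4}$$
Let $\Phi$ have columns $\phi_t$, and put $E=\Phi^T\Phi-I$. Suppose that $E'$ keeps a prescribed set of entries of $E$, at most $h$ in each row and column, where $n\le h\le m$. We claim that
$$\|E'\|\prec\sqrt{h/m}.\tag{5}$$

For $r\ne t$, the entry $mE_{rt}$ is the sum of $\prod_ls_{o_r+a_l}s_{o_t+a_l}$ over offsets $a_l$ in the respective slots. Different offset tuples give different nonconstant monomials, because a finite set $B$ is determined by $B\triangle(B+\Delta)$ when $\Delta\neq0$.

A repeated symbol index requires $|r-t|<b$ and occurs in at most $q^2n^{q-1}$ terms. These terms contribute $\prec n^{(q-1)/2}/m$ to each entry, and hence $\prec\sqrt{n/m}$ to the norm.

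The other terms form a square-free matrix chaos of order $2q$. By [16, Theorems 2.1 and 2.4], its expected norm is at most $C\log^qn$ times the largest norm of a flattening of its coefficient array. A flattening assigns $r$ to the row index, $t$ to the column index, and each of the $2q$ symbol indices to one of the two.

Suppose that $\alpha$ slots have both indices in the row, and $\alpha'$ slots have both in the column. A row determines $t$ if $\alpha>0$, and leaves at most $h$ choices otherwise. Given $t$, it determines all but $\alpha'$ offsets. For the $0/1$ coefficient array of $mE'$, the row and column sums are therefore at most
$$n^{\alpha'}h^{\mathbf 1[\alpha=0]}\quad\text{and}\quad n^{\alpha}h^{\mathbf 1[\alpha'=0]}.$$
Their product is at most $hm$. The Schur test and Markov's inequality prove (5). In particular, $\|E\|\prec\rho$.

Write $\Phi=O(I+X)$, where $O$ has orthonormal columns and $I+X$ is upper triangular with positive diagonal. Triangular truncation has norm $O(\log k)$ [17], and $X+X^T=E-X^TX$. Hence
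$$\|X\|\le C\log k\,(\|E\|+\|X\|^2).$$
Continuity of the Cholesky factor along the segment from $I$ to $I+E$ gives $\|X\|\prec\rho$; compare [18].

Let $p_t$ be the projection of $\phi_t$ onto $\operatorname{span}\{\phi_r:r\le t-n\}$, and put $\eta_t=\phi_t-p_t$. A second triangular truncation gives
$$\|[p_1\ \cdots\ p_k]\|\prec\rho.\tag{6}$$
The projection of $\phi_t$ onto $\operatorname{span}\{\phi_r:r<t\}$ also has norm $\prec\rho$.

Each matrix $[\xi^l_1\cdots\xi^l_k]$ is, up to column order, part of a random sign circulant of order $n+k$. By [19, Theorem 1.1], its restricted isometry constant of order $p$ is at most $\epsilon$ when $n\ge C\epsilon^{-2}p\log^2p\log^2(n+k)$, except with superpolynomially small probability. Take $p=\lfloor n/\log^5n\rfloor$ and $\tau=n^{-1/2}\log^3n$. Since $p\tau^2\to\infty$, every unit vector $y$ satisfies
$$\sum_{t:\,|\langle y,\xi^l_t\rangle|>\tau}\langle y,\xi^l_t\rangle^2\le1+o(1).\tag{7}$$

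For $u=u^1\otimes\cdots\otimes u^q$ with unit factors, put $\psi_t(u)=\langle u,\phi_t\rangle$. Let $S(u)$ consist of the times $t$ for which at least two factors $|\langle u^l,\xi^l_t\rangle|$ exceed $\tau$. Then
$$\sum_{t\notin S(u)}\psi_t^2\le k\tau^{2q}+2q\tau^{2q-2}\prec\rho^2.\tag{8}$$
For every $S'\subseteq S(u)$, we also have
$$\sum_{t\in S'}|\psi_t|\le\max_{t\in S'}|\psi_t|^{1/3}+o(1).\tag{9}$$
Indeed, the terms having a factor at most $\tau$ total $O(\tau)$, by (7) and Cauchy–Schwarz. For the others, use $|\psi_t|^{2/q}\le q^{-1}\sum_l\langle u^l,\xi^l_t\rangle^2$, together with (7) and $1-2/q\ge1/3$.

**Step 3: exact interpolation.** Starting from $e^0=0$, define at stage $i$
$$\lambda^i_t=s_t-2e^{i-1}_t,\qquad\theta^i=\sum_t\lambda^i_t\eta^i_t.$$
All sums run over training times. Since $\eta_r\perp\phi_t$ for $r\ge t+n$, we have $\langle\theta,\phi_t\rangle=\lambda_t+e_t+\nu_t$, where
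$$e_t=\sum_{r\le t-\ell}\lambda_r\langle\eta_r,\phi_t\rangle-\sum_{t-b<r<t+n}\lambda_r\langle p_r,\phi_t\rangle,$$
$$\nu_t=\sum_{t-\ell<r<t+n}\lambda_rE_{rt}-\sum_{t-\ell<r\le t-b}\lambda_r\langle p_r,\phi_t\rangle.$$
The error $e$ passes to the next stage. The error $\nu$ is removed at the end.

The private slot of $\mathbf x_t$ starts at the index $\omega^i_t=o_t+(q+2i)n$. The projection operator defining $p^i_t$ depends only on earlier indices. Moreover:

> **(D)** $\lambda^i_t$ depends only on symbols whose indices are less than $\omega^i_t$ or within $ib$ of $t$.

This holds for $i=1$. For the induction step, consider the two sums in $e^i_t$. In the first, $\lambda_r\eta_r$ involves only indices at most $t-\ell+Hb<o_t$. Everything else involves indices below $\omega^i_t+2n=\omega^{i+1}_t$ or within $(i+1)b$ of $t$. This proves (D).

The first sum in $e_t$ pairs $\phi_t$ with an independent vector of norm at most $2\sqrt k\|\lambda\|_\infty$. It is therefore $\prec\rho\|\lambda\|_\infty$. In the second sum, each $p_r$ lies in the span of the $\phi_{r'}$ with $r'<t$. By (6), that sum is $\prec\sqrt b\,\rho^2\|\lambda\|_\infty\prec\rho\|\lambda\|_\infty$. These bounds are the same at every stage, so induction gives
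$$\|\lambda^i\|_\infty\le2,\qquad\mu^i_t:=\lambda^i_t-s_t\prec\rho.$$

By (5), the first part of $\nu$ has Euclidean norm $\prec\sqrt n\rho$. In its second part, $p_r$ is independent of $\phi_t$, so $\langle p_r,\phi_t\rangle\prec\rho/\sqrt m$. That part has norm $\prec n\rho^2$. Thus $|\nu|\prec\sqrt n\rho$.

The errors $e^i$ telescope:
$$\sum_{i=1}^H2^{-i}\langle\theta^i,\phi^i_t\rangle=s_t-\varepsilon_t,\qquad\varepsilon_t=2^{-H}(s_t-e^H_t)-\sum_i2^{-i}\nu^i_t.$$
Here $|\varepsilon|=o(1)$. Add to $\theta^1$ the correction $2\Phi(I+E)^{-1}\varepsilon$, formed with the matrices of stage 1. It has norm $o(1)$. Define
$$g_i(\mathbf x)=\langle\theta^i,\phi^i(\mathbf x)\rangle,\qquad g=\sum_i2^{-i}g_i.$$
Then $g(\mathbf x_t)=s_t$ exactly. Also, $g\in V$ is homogeneous of degree $q$ and does not involve $x_0$. It remains to prove that $\|g\|_\infty\le1$.

**Step 4: a uniform estimate.** Suppose that variables $Y_t$ are divided into $h$ classes, and that each is symmetric conditionally on the earlier variables in its class. The inequality $\cosh y\le e^{y^2/2}$ and Hölder's inequality give $\mathbb E\exp(a\sum Y_t-\frac12a^2h\sum Y_t^2)\le1$ for all $a$; compare [20]. Hence, for fixed $W,\kappa>0$,
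$$\mathbb P\Big(\Big|\sum Y_t\Big|>\sqrt{2h\kappa W},\ \sum Y_t^2\le W\Big)\le2e^{-\kappa}.\tag{10}$$

Let $\mathcal U$ be the set of tensor products of $q$ normalized nonzero vectors from $\{0,\pm1\}^n$. It has at most $3^{qn}$ elements. For $u\in\mathcal U$, set
$$\gamma_t=\psi_t(u)\mathbf 1[t\notin S(u)]-\langle p_t,u\rangle.$$
By (6) and (8), $\sum\gamma_t^2\prec\rho^2$. Before the final correction,
$$\langle\theta,u\rangle=\sum_{t\in S(u)}\lambda_t\psi_t+\sum_ts_t\gamma_t+\sum_t\mu_t\gamma_t.$$

Flipping $s_t$ negates $s_t\gamma_t$ and preserves the earlier terms of that sum. Thus (10) applies to it with $h=1$.

Flipping the private slot of $\mathbf x_t$ negates $\gamma_t$. By (D), it preserves $\mu_t$ and all terms $\mu_r\gamma_r$ with $r\le t-\ell$. Thus (10) applies to the last sum with $h=\ell$, using residue classes modulo $\ell$.

Take $\kappa=2qn$ and a union bound over $\mathcal U$ and the stages. The two sums are $\prec\sqrt n\rho$ and $\prec n\rho^2$, respectively, so both are $o(1)$. The final correction also contributes $o(1)$. With (9), we obtain for all $u\in\mathcal U$ and all $t$
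$$|\langle\theta,u\rangle|\le\max_r|\psi_r(u)|^{1/3}+o(1),\tag{11}$$
$$|\langle\theta-s_t\phi_t,u\rangle|\le\max_{r\ne t}|\psi_r(u)|^{1/3}+o(1).\tag{12}$$
If $t\notin S(u)$, the second estimate uses $|\psi_t(u)|\le\tau$.

**Step 5: a gradient estimate.** Let $u$ be $\phi_t$ with one factor replaced by the coordinate vector at an offset $a_0$. We show that
$$\langle\theta-s_t\phi_t,u\rangle=o(n^{-1/2}).\tag{13}$$

We have $|\psi_t(u)|=n^{-1/2}$, and (4) gives $\psi_r(u)\prec m^{-1/2}$ for $r\ne t$. The projection of $u$ onto the columns of $\Phi$ therefore has norm at most $3n^{-1/2}$. Consequently, the final correction contributes $o(n^{-1/2})$, and the vector $(\langle p_r,u\rangle)_r$ has norm $\prec\rho n^{-1/2}$.

For $|r-t|\ge\ell$, the sign flips of Step 4 leave $u$ unchanged. Apply (10), with $\kappa=\log^2n$, to the terms $s_r\langle\eta_r,u\rangle$ and $\mu_r\langle\eta_r,u\rangle$. Their total is $\prec\rho+\sqrt\ell\rho^2\prec\rho$.

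For $|r-t|<\ell$, Cauchy–Schwarz shows that $\sum\mu_r\psi_r(u)$ and $\sum\lambda_r\langle p_r,u\rangle$ are $\prec\rho$. What remains is the polynomial
$$P=\sum_{0<|r-t|<\ell}s_r\psi_r(u).$$
It has at most $2\ell n^{q-1}$ terms, each with coefficient $n^{1/2-q}$. After multiplication by $s_ts_{o_t+a_0}$, a term is the monomial indexed by
$$\Sigma=B\triangle(B+\Delta),\qquad B=\{t,o_t+a_1,\dots,o_t+a_q\},\quad\Delta=r-t.$$
The first point of $t+\Delta,t+2\Delta,\dots$ outside $B$ lies in $\Sigma$, and it is reached within $q+1$ steps. Thus $\Sigma$ leaves at most $2(q+1)^2$ choices for $\Delta$, and each choice determines $B$. It follows that $\|P\|_2\le C\sqrt{\ell/m}$, so $P\prec\rho$. This proves (13).

**Step 6: the peak is one.** Fix a small constant $\delta_0\le1/10$. By (4) and (12), $s_tg_i(\mathbf x_t)=1+o(1)$.

Suppose that $|\langle\phi^i(\mathbf x),\phi^i_t\rangle|\ge1-2\delta_0$. Negating whole slots changes only the sign of $g_i$. We may therefore assume that $\mathbf x$ differs from $\mathbf x_t$ on a fraction $\delta_l\le\delta_0$ of slot $l$. Put $\delta=\max_l\delta_l$ and $\zeta^l=\xi^l(\mathbf x)-\xi^l_t$. Then
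$$\|\zeta^l\|_1\le2\delta\sqrt n,\qquad\|\zeta^l\|_2\le2\sqrt\delta.$$

Expand $\langle\theta^i-s_t\phi^i_t,\phi^i(\mathbf x)-\phi^i_t\rangle$ in the vectors $\zeta^l$.

- Terms with one factor $\zeta^l$ are $o(1)\delta$, by (13).
- Terms with two such factors retain a factor $\xi^l_t$, because $q\ge3$. They are $o(1)\delta$, by (4) and (12).
- All other terms are $O(\delta^{3/2})$, by (12).

Since $\langle\phi^i_t,\phi^i(\mathbf x)\rangle=\prod_l(1-2\delta_l)\le1-2\delta$, we get
$$s_tg_i(\mathbf x)-s_tg_i(\mathbf x_t)\le-2\delta+o(1)\delta+C\delta^{3/2}\le0$$
for small enough $\delta_0$. The same expansion gives $s_tg_i(\mathbf x)>0$. Hence
$$|g_i(\mathbf x)|\le s_tg_i(\mathbf x_t).\tag{14}$$

If instead $|\langle\phi^i(\mathbf x),\phi^i_r\rangle|<1-2\delta_0$ for all $r$, then (11) gives (14) for every $t$.

Finally, by (4), at most one $t$ has $|\langle\xi^1(\mathbf x),\xi^1_t\rangle|\ge1-2\delta_0$. The first slot is shared by all stages, so a single $t$ satisfies (14) for every $i$. Summing gives $|g(\mathbf x)|\le s_tg(\mathbf x_t)=1$. □

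The three theorems combine into one prescription.

**Corollary 4.5.** *Fix $q\ge3$, and let $\mathcal A$ contain all shapes of size $q$. Let $L_T^*$ be the least training length for which Setting V succeeds with probability at least $1/2$. For all large $M$, all $L\ge M$ and all delays,*
$$\max\Big\{\log_2L,\ \frac{M^{q-1}}{\log^KM}\Big\}\le L_T^*\le\log_2L+CM^{q-1}\log(M+\log L).$$

*Proof.* Since $Q\le CM^{q-1}$, Theorem 4.2 gives the upper bound. Theorem 4.4 gives the second lower bound. For the first, note that $V$ contains the linear responses, for which $N=2$. At $k=\lfloor\log_2L\rfloor$, Theorem 4.3 therefore bounds the success probability by $e^{-2}+o(1)$. □

## 5. EXAMPLES AND CONCLUSION

By Theorem 4.3, a fixed nonlinearity shifts the success curve by $\log_2(N(\mathcal A)/2)$ training symbols relative to the linear channel.

Consider distortion between adjacent symbols, so that $\mathcal A=\{\{0\},\{0,1\}\}$. Translate a nonlinear rule $\sigma$ so that its leftmost quadratic term is $x_0x_1$. Since $\sigma=\operatorname{sign}\sigma^{\{0,1\}}$, it depends only on $x_0,x_1,x_2$. For fixed $x_1$, it is a $\pm1$-valued affine function of $x_0$ and $x_2$.

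The rule has mean zero, so it is either $\pm x_0x_1$ or a selector between $\pm x_0$ and $\pm x_2$, such as (1). Consecutive outputs of a selector have correlation $\pm1/4$, so selectors are not onto. The onto rules are thus $\pm x_0$ and $\pm x_0x_1$, and $N=4$. This distortion nearly doubles the number of unknowns and costs one training symbol.

At the other extreme, allow all $Q=2^{M-1}$ shapes, with $M$ fixed. Every rule $x_0\,\sigma(x_1,\dots,x_{M-1})$ is onto, so $N\ge2^Q$. The cost is then at least $Q-1$ symbols.

For a full cubic channel with $M$ proportional to $L$, Corollary 4.5 gives $L^2$ training symbols up to logarithmic factors, against order $L^3$ unknowns. Logarithmic training is lost in this case, but peak minimization still saves a factor of nearly $L$.

In the noiseless, long-packet model, the multipath length and the nonlinearity thus contribute separately to the training length. We have not closed the logarithmic gap in Corollary 4.5, and Theorem 4.4 does not cover $q=2$. Positive results for short packets or noisy channels would require further analysis.

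## 6. REFERENCES

[1] S. Vembu, S. Verdú, R. Kennedy, and W. Sethares, "Convex cost functions in blind equalization," *IEEE Trans. Signal Processing*, vol. 42, 1994.

[2] B. B. Yılmaz and A. T. Erdoğan, "Compressed training adaptive equalization," *Proc. ICASSP*, 2016.

[3] B. B. Yılmaz and A. T. Erdoğan, "Compressed training adaptive equalization: Algorithms and analysis," *IEEE Trans. Communications*, 2017.

[4] B. B. Yılmaz and A. T. Erdoğan, "Compressed training based massive MIMO," *IEEE Trans. Signal Processing*, 2019.

[5] S. Benedetto and E. Biglieri, "Nonlinear equalization of digital satellite channels," *IEEE J. Selected Areas in Communications*, vol. 1, 1983.

[6] G. B. Giannakis and E. Serpedin, "Linear multichannel blind equalizers of nonlinear FIR Volterra channels," *IEEE Trans. Signal Processing*, vol. 45, 1997.

[7] K. Bogdan, M. Bosy, and T. Skalski, "Maximum likelihood estimation for discrete exponential families and random graphs," arXiv:1911.13143.

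[8] P. Baldi and S. S. Venkatesh, "Number of stable points for spin-glasses and neural networks of higher orders," *Phys. Rev. Lett.*, vol. 58, 1987.

[9] C. M. Newman, "Memory capacity in neural network models: Rigorous lower bounds," *Neural Networks*, vol. 1, 1988.

[10] B. Kivva and A. Potechin, "Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS," arXiv:2011.09416.

[11] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Information Theory*, vol. 57, 2011.

[12] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014, Chapter 9.

[13] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electronic Computers*, vol. 14, 1965.

[14] G. A. Hedlund, "Endomorphisms and automorphisms of the shift dynamical system," *Math. Systems Theory*, vol. 3, 1969.

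[15] R. Arratia, L. Goldstein, and L. Gordon, "Two moments suffice for Poisson approximations: The Chen–Stein method," *Ann. Probab.*, vol. 17, 1989.

[16] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel, "Matrix chaos inequalities and chaos of combinatorial type," arXiv:2412.18468.

[17] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[18] A. Edelman and W. F. Mascarenhas, "On Parlett's matrix norm inequality for the Cholesky decomposition," *Numer. Linear Algebra Appl.*, vol. 2, 1995.

[19] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," arXiv:1207.0235.

[20] V. H. de la Peña, "A general class of exponential inequalities for martingales and ratios," *Ann. Probab.*, vol. 27, 1999.
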